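\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\pagestyle{plain}

\title{Secure and Private Structured-Subset Retrieval under Partial Security:
A Sharp Threshold for the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Secure and Private Structured-Subset Retrieval (SPSSR), a user privately
retrieves one member of a family of $D$-subsets of $K$ replicated messages and
must learn nothing about the other messages. Issa and Heidarzadeh showed that
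the optimal rate with $N$ non-colluding servers is $1-1/N$ for every family
whose members have no common index. We determine exactly how much security this
conclusion needs. We allow any $T<N$ servers to collude, and we require only
that each set of at most $t$ unrequested messages remain hidden. To every such
family we attach an efficiently computable integer $\tau$, and we prove that
the capacity equals $1-T/N$ if and only if $t\ge\tau$. For the full family,
$\tau=1$. For $t\ge\tau$, we show that the minimum shared-randomness ratio is
$\max\{0,\,DT/(N-T)-(K-D-t)\}$, that every capacity-achieving scheme, linear or
not, has uniform answers of equal size, and that the minimum subpacketization
level of capacity-achieving linear schemes is $(N-T)/\gcd(D,N-T)$. One scheme,
over a suitable extension field, attains all of these optima. For pairwise
disjoint demands, we also find the capacity and the minimum shared-randomness
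ratio below the threshold. Finally, for $t\ge\min\{D,K-D\}$, relaxing joint
privacy to individual privacy does not increase the capacity. For general
families, the exact capacity below the threshold remains open.
\end{abstract}

\section{Introduction}

Private Information Retrieval (PIR) lets a user obtain one of $K$ messages,
replicated on $N$ servers, while hiding which one is wanted. Its capacity, the
largest ratio of desired to downloaded data, was found by Sun and Jafar, first
for non-colluding servers~\cite{SJ2017} and then for $T$ colluding
servers~\cite{SJ2018}.

Symmetric PIR (SPIR) also hides the unrequested messages from the user. Its
capacity is $1-1/N$~\cite{SJ2019}, or $1-T/N$ under collusion~\cite{WS2017},
and the servers must share secret randomness. Multi-message PIR (MPIR), in
which $D$ messages are requested, was studied in~\cite{BU2018}. Its symmetric
version again has capacity $1-1/N$~\cite{WBU2022}.

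Issa and Heidarzadeh considered demands drawn from an arbitrary known family of
$D$-subsets. Without security, the structure of the family can raise the
rate~\cite{IH2026PSSR}. With security, in the problem they call \emph{Secure
and Private Structured-Subset Retrieval (SPSSR)}, it cannot~\cite{IH2026}. For
every family, the optimal rate is $1-1/N$ and the optimal shared-randomness
ratio is $D/(N-1)$. The optimal subpacketization level of balanced linear
schemes is $(N-1)/\gcd(D,N-1)$.

Between these two models lies \emph{$t$-security}, under which each set of at
most $t$ unrequested messages is hidden from the user. This is the notion of
weak security from network coding~\cite{BN2005,SK2009}. The closest result for
retrieval is due to Guo, Zhou, and Tian~\cite{GZT2020}. Their work includes the
case $D=T=t=1$, where the capacity is still $1-1/N$ and, for $K\ge3$, no shared
randomness is needed because unrequested messages can act as keys. The effect
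of $t$-security on SPSSR is posed as an open problem in~\cite{IH2026}, as are
the effects of individual privacy, collusion, and unbalanced answers.

This raises a basic question: at which security level does the structure of the
demand family stop affecting the capacity?

We answer it for every family whose members have no common index, and for every
$T<N$. The capacity is $1-T/N$ when $t$ is at least a combinatorial threshold
$\tau$, and it is strictly larger otherwise. The rate theorem of~\cite{IH2026}
is the case $T=1$, $t=K-D$. The threshold can be far below $K-D$: it equals $1$
for the full family, and it equals $D$ exactly when the demands are pairwise
disjoint.

For $t\ge\tau$, we determine the minimum shared randomness. Each unit decrease
of $t$ saves one message length of key, until no key is left. We also show that
optimal schemes are automatically balanced, which settles the subpacketization
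question for unbalanced linear schemes. For pairwise disjoint demands, we
determine the capacity and the minimum shared randomness for all $t$. Lastly,
we show that individual privacy offers no gain when $t\ge\min\{D,K-D\}$. Our
results hold for every field size, except that attaining the minimum
subpacketization level together with the minimum shared randomness may use a
larger field.

\section{Problem Setup}

We write $[i:j]=\{i,\dots,j\}$ and $(x)^+=\max\{x,0\}$. Entropies are in
$q$-ary units, where $q$ is a prime power. The column space of a matrix $F$ is
$\col F$.

There are $N\ge2$ servers. Fix $T\in[1:N-1]$ and put
\[
r=T/N .
\]
A \emph{coalition} is a set of $T$ servers. Every server holds the messages
$\bX=(\bX_1,\dots,\bX_K)$, each uniform on $\F_q^L$, and a key $\bS$, uniform
on $\F_q^M$ and unknown to the user. We allow $M=0$. For $U\subseteq[1:K]$, let
$\bX_U=(\bX_i)_{i\in U}$ and $\overline U=[1:K]\setminus U$.

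The \emph{demand family} $\cW=\{W_1,\dots,W_E\}$ consists of distinct
$D$-subsets of $[1:K]$, with $D\ge1$. As in~\cite{IH2026}, we assume throughout
that
\begin{equation}\label{eq:empty}
W_1\cap\dots\cap W_E=\emptyset .
\end{equation}
The demand $\bW$ has full support on $\cW$. The messages, the key, and the
demand are mutually independent.

For demand $W$, the user draws a tuple of queries
$\bQ^{[W]}=(\bQ_1^{[W]},\dots,\bQ_N^{[W]})$ from a finite set, independently of
$(\bX,\bS)$. A value $Q$ that it takes with positive probability is a
\emph{realization for $W$}. The answer of server $n$ to the query $Q_n$ is a
function of $(Q_n,\bX,\bS)$, denoted by $\bA_n(Q_n)$. For a set $B$ of servers,
let $\bA_B(Q)=(\bA_n(Q_n))_{n\in B}$, which depends on $Q$ only through
$Q_B=(Q_n)_{n\in B}$. Let $\bA(Q)$ be the tuple of all answers.

Fix $t\in[0:K-D]$. A \emph{scheme} must meet three conditions.
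\begin{itemize}
\item \emph{Correctness:} for every $W$ and every realization $Q$ for $W$,
\begin{equation}\label{eq:correct}
H(\bX_W\mid\bA(Q))=0 .
\end{equation}
\item \emph{$T$-privacy:} for every coalition $B$, the distribution of
$\bQ_B^{[W]}$ does not depend on $W$.
\item \emph{$t$-security:} for every $W$, every realization $Q$ for $W$, and
every $U\subseteq\overline W$ with $|U|\le t$,
\begin{equation}\label{eq:secure}
I(\bX_U;\bA(Q))=0 .
\end{equation}
\end{itemize}
Since the queries are independent of $(\bX,\bS)$, conditions~\eqref{eq:correct}
and~\eqref{eq:secure} are equivalent to the usual ones, in which the random
queries are part of the user's view. Thus $T=1$ and $t=K-D$ give the model
of~\cite{IH2026}, while $T=1$ and $t=0$ give retrieval without security, as
in~\cite{IH2026PSSR}.

The \emph{download cost} is
\begin{equation}\label{eq:download}
\Delta=\sum_{Q}\Pr[\bQ^{[\bW]}=Q]\sum_{n=1}^N H(\bA_n(Q_n)),
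\end{equation}
which is at most the expected number of downloaded symbols. The \emph{rate} is
$DL/\Delta$, as in~\cite{IH2026}, and the \emph{capacity} $C_t$ is the supremum
of the rate over all schemes and all $L$ and $M$. We call $M/L$ the
\emph{shared-randomness ratio} and $L$ the \emph{subpacketization level}. A
scheme is \emph{linear} if the answer to each query is a linear function of
$(\bX,\bS)$.

A scheme over $\F_{q^m}$ with parameters $(L,M)$ is also a scheme over $\F_q$
with parameters $(mL,mM)$, and it has the same rate and ratio. We may therefore
extend the field whenever only these two quantities are at stake.

Finally, we define two parameters of the family. The \emph{threshold} is
\begin{equation}\label{eq:tau}
\tau=\min\ \max_{j\in[1:m]}
\big|(V_0\cap\dots\cap V_{j-1})\setminus V_j\big| ,
\end{equation}
where the minimum is over all finite sequences $V_0,\dots,V_m$ of members of
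$\cW$ with empty intersection. In words, $\tau$ is the least number such that
some demand can be reduced to the empty set by intersecting it with other
demands, losing at most $\tau$ indices at each step. The \emph{diameter} is
$\delta=\max_{W,W'\in\cW}|W\setminus W'|$. Directly from the definitions,
\[
1\le\tau\le\delta\le\min\{D,K-D\}.
\]

\section{Main Results}

We first identify all cases in which the capacity takes its SPIR value.

\begin{theorem}\label{thm:threshold}
For every demand family satisfying~\eqref{eq:empty}, every $T\in[1:N-1]$, and
every $t\in[0:K-D]$,
\begin{equation}\label{eq:main}
C_t=1-\frac TN\quad\Longleftrightarrow\quad t\ge\tau .
\end{equation}
If $t<\tau$, then
\begin{equation}\label{eq:gain}
C_t\ \ge\ \frac{1-r}{1-r^E/(DE)}\ >\ 1-r .
\end{equation}
\end{theorem}

The converse is proved in Section~\ref{sec:rate}. It refines
\cite[Lemma~3]{IH2026}, which shows under full security that a single answer is
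independent of the messages. That statement can fail under $t$-security, but
for $t\ge\tau$ independence from one well-chosen demand survives, and this is
enough. Achievability is proved in Sections~\ref{sec:above}
and~\ref{sec:below}. When the converse argument gets stuck, the sets at which
it stops give message sums that are safe to reveal, and we retrieve these sums
without masking.

\begin{theorem}\label{thm:resources}
Let $t\ge\tau$, and define
\[
\rho^*=\Big(\frac{DT}{N-T}-(K-D-t)\Big)^{+},\quad
L^*=\frac{N-T}{\gcd(D,N-T)} .
\]
\begin{enumerate}
\item[(a)] Every scheme, of any rate, has $M/L\ge\rho^*$.
\item[(b)] In every scheme of rate $1-T/N$, linear or not, the answer to each
query that can occur is uniform on exactly $q^{DL/(N-T)}$ values. If the scheme
is linear or $q$ is prime, then $L$ is a multiple of $L^*$.
\item[(c)] Over a suitable extension of $\F_q$, one linear scheme has rate
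$1-T/N$, ratio $\rho^*$, and subpacketization level $L^*$. If $T=1$ and
$q\ge\max\{3,(K+\rho^*)L^*\}$, there is an explicit such scheme over $\F_q$
itself.
\end{enumerate}
\end{theorem}

Parts (a) and (b) are proved in Sections~\ref{sec:key} and~\ref{sec:subp}, and
part (c) in Section~\ref{sec:above}. Setting $T=1$ and $t=K-D$ gives the values
of~\cite[Theorem~2]{IH2026}, now without the assumption of balance. Setting
$D=T=t=1$ gives the key sizes of~\cite[Corollary~1]{GZT2020}. In general, no
shared randomness is needed precisely when $K-t\ge DN/(N-T)$.

The next result covers the whole range below the threshold for the families
with $\tau=D$.

\begin{theorem}\label{thm:disjoint}
Suppose that $W_1,\dots,W_E$ are pairwise disjoint and $t\in[0:D]$. Then
\begin{equation}\label{eq:disjoint}
C_t=\frac{1-r}{1-\gamma},\qquad
\gamma=\min\Big\{r^E,\ r\Big(1-\frac tD\Big)\Big\}.
\end{equation}
Every scheme has $M/L\ge(D/C_t-K+t)^+$, and one linear scheme attains both this
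ratio and the rate $C_t$.
\end{theorem}

The proof is in Sections~\ref{sec:rate}, \ref{sec:key}, and~\ref{sec:disjoint}.
For $T=1$, formula~\eqref{eq:disjoint} coincides with the tradeoff
of~\cite[Theorem~2]{GZT2020} for $E$ super-messages, each allowed to leak a
fraction $1-t/D$. The idea of combining a PIR scheme with an SPIR scheme is
also used there. A bound on the amount of leakage does not, however, keep any
message secret. Theorem~\ref{thm:disjoint} shows that the same download
suffices to hide every set of $t$ unrequested messages perfectly, and it does
so for every $T$.

Our last result weakens privacy instead. Call a demand $W$ \emph{compatible}
with $Q_B$ if $\Pr[\bQ^{[W]}_B=Q_B]>0$.

\begin{theorem}\label{thm:privacy}
Replace $T$-privacy by the following condition: for every coalition $B$ and
every $Q_B$ that can occur, no index belongs to all demands compatible with
$Q_B$. If $t\ge\delta$, then the capacity is still $1-T/N$, and
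Theorem~\ref{thm:resources} still holds.
\end{theorem}

The condition says only that no coalition is ever certain that a particular
message is requested. It is implied by individual privacy~\cite{HKRS2019},
which requires $\Pr[i\in\bW\mid Q_B]=\Pr[i\in\bW]$ for all $i$, because the
right-hand side is less than $1$ by~\eqref{eq:empty}. It is also implied by
$T$-privacy, so only the converse statements need proof. They are proved
alongside the others in Section~\ref{sec:converse}.

\begin{remark}
Suppose that any two demands are connected by a chain of demands in which each
step exchanges a single index. A walk through all demands then shows that
$\tau=1$. This covers the full family and, for $K\ge2D$, the family of
contiguous blocks. For these families, Theorems~\ref{thm:threshold}
and~\ref{thm:resources} apply to every $t\ge1$. For an arbitrary family, $\tau$
can be computed in time polynomial in $K$ and $E$; see Lemma~\ref{lem:stable}.
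\end{remark}

\begin{remark}
If two distinct demands intersect, then a sequence that starts with them shows
that $\tau\le D-1$. If all demands are pairwise disjoint, then $\tau=D$. Hence
Theorems~\ref{thm:threshold}--\ref{thm:disjoint} give the capacity and the
minimum shared-randomness ratio of \emph{every} family whenever $t\ge D-1$. In
particular, they settle $D=2$ for all $t\ge1$.
\end{remark}

\begin{remark}
The hypothesis $t\ge\delta$ in Theorem~\ref{thm:privacy} cannot be lowered in
general. Take the full family with a uniform prior and $D\mid K$, so that
$\delta=D$. The user can announce a uniformly random partition of $[1:K]$ into
$D$-sets having $W$ as a block, and then run the scheme of
Theorem~\ref{thm:disjoint} on that partition. Given the view of a coalition,
the demand is uniform over the blocks, so individual privacy holds. The rate
exceeds $1-T/N$ for every $t<D$. Thus, for $1\le t<D$, relaxing both privacy
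and security raises the capacity, although neither relaxation does so alone.
\end{remark}

\section{Converse Proofs}\label{sec:converse}

The proofs in this section apply to arbitrary schemes. We use Han's
inequality~\cite[Section~17.6]{CT2006} in the following form. For every $Q$ and
every $Z\subseteq[1:K]$,
\begin{equation}\label{eq:han}
\binom NT^{-1}\sum_{B}H(\bA_B(Q)\mid\bX_Z)\ \ge\ r\,H(\bA(Q)\mid\bX_Z),
\end{equation}
where $B$ ranges over all coalitions.

\subsection{Upper Bounding the Achievable Rate}\label{sec:rate}

We need three lemmas. The first one carries out a single step
of~\eqref{eq:tau}.

\begin{lemma}\label{lem:step}
Let $B$ be a coalition and let $W$ be compatible with $Q_B$. If
$Z\subseteq[1:K]$ and $|Z\setminus W|\le t$, then
\[
H(\bA_B(Q)\mid\bX_Z)=H(\bA_B(Q)\mid\bX_{Z\cap W}).
\]
\end{lemma}

\begin{proof}
Choose a realization $Q'$ for $W$ with $Q'_B=Q_B$, and put $U=Z\setminus W$.
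The right-hand side minus the left-hand side equals
\begin{align*}
I(\bX_U;\bA_B(Q')\mid\bX_{Z\cap W})
&\le I(\bX_U;\bA_B(Q'),\bX_{Z\cap W})\\
&\le I(\bX_U;\bA(Q'))=0 .
\end{align*}
The second inequality holds because $\bX_{Z\cap W}$ is a function of $\bA(Q')$
by~\eqref{eq:correct}, and the equality is~\eqref{eq:secure}.
\end{proof}

Let $Q$ be a realization for $W$. We call the pair $(W,Q)$ \emph{masked} if
$\bA_B(Q)$ is independent of $\bX_W$ for every coalition $B$.

\begin{lemma}\label{lem:masked}
\textup{(i)} Under $T$-privacy, if $t\ge\tau$, then there is a demand $W^*$
such that $(W^*,Q)$ is masked for every realization $Q$ for $W^*$.
\textup{(ii)} Under the hypotheses of Theorem~\ref{thm:privacy}, every pair
$(W,Q)$ is masked.
\end{lemma}

\begin{proof}
(i) Let $V_0,\dots,V_m$ attain the minimum in~\eqref{eq:tau}, and put
$W^*=V_0$. Fix $Q$ and $B$. By $T$-privacy, every demand is compatible with
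$Q_B$. Apply Lemma~\ref{lem:step} with $Z=V_0\cap\dots\cap V_{j-1}$ and $W=V_j$
for $j=1,\dots,m$. This gives
$H(\bA_B(Q)\mid\bX_{W^*})=H(\bA_B(Q))$.

(ii) Fix $W$, $Q$, and $B$. Starting from $Z=W$, intersect $Z$ with each demand
$W'$ compatible with $Q_B$ in turn. At every step,
$|Z\setminus W'|\le|W\setminus W'|\le\delta\le t$, so Lemma~\ref{lem:step}
applies. By hypothesis, the last set is empty.
\end{proof}

\begin{lemma}\label{lem:entropy}
If $(W,Q)$ is masked, then for every coalition $B$,
\begin{equation}\label{eq:coalition}
H(\bA(Q))\ge DL+H(\bA_B(Q)),
\end{equation}
and consequently
\begin{equation}\label{eq:pointwise}
\sum_{n=1}^NH(\bA_n(Q_n))\ \ge\ H(\bA(Q))\ \ge\ \frac{DL}{1-r}.
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:correct}, $H(\bA(Q))=DL+H(\bA(Q)\mid\bX_W)$. The last term is at
least $H(\bA_B(Q)\mid\bX_W)=H(\bA_B(Q))$, which proves~\eqref{eq:coalition}.
Averaging over $B$ and using~\eqref{eq:han} gives
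$H(\bA(Q))\ge DL+rH(\bA(Q))$. The first inequality in~\eqref{eq:pointwise} is
subadditivity.
\end{proof}

We now prove the rate bounds in Theorems~\ref{thm:threshold}
and~\ref{thm:privacy}. Under $T$-privacy, the distribution of each single query
does not depend on the demand. Hence~\eqref{eq:download} may be evaluated with
$\bQ^{[W^*]}$ in place of $\bQ^{[\bW]}$. In both theorems, Lemma~\ref{lem:masked}
thus expresses $\Delta$ as an average of the left-hand side
of~\eqref{eq:pointwise} over masked pairs. Therefore $\Delta\ge DL/(1-r)$, and
the rate is at most $1-r$.

We turn to Theorem~\ref{thm:disjoint}. For $Z\subseteq[1:K]$, let $g_W(Z)$ be
the average of $H(\bA(Q)\mid\bX_Z)$ over $Q\sim\bQ^{[W]}$. Let $h(Z)$ be the
average of $H(\bA_B(Q)\mid\bX_Z)$ over $Q\sim\bQ^{[W]}$ and over all coalitions
$B$. By $T$-privacy, $h(Z)$ does not depend on $W$. By~\eqref{eq:han} and
monotonicity,
\[
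r\,g_W(Z)\le h(Z)\le g_W(Z).
\]
If $V\subseteq W\setminus Z$, then correctness gives
$g_W(Z)=|V|L+g_W(Z\cup V)$. We obtain the following recursion, of the kind used
in~\cite{SJ2018,IH2026PSSR}:
\begin{equation}\label{eq:recursion}
h(Z)\ge r\big(|V|L+h(Z\cup V)\big).
\end{equation}
Start from $Z=W_1$ and take $V=W_2,\dots,W_E$ in turn. This yields
\[
h(W_1)\ge DL\,(r+\dots+r^{E-1}).
\]
Alternatively, take $Z=W_1$ and $V\subseteq W_2$ with $|V|=t$.
Lemma~\ref{lem:step} gives $h(W_1\cup V)=h(W_1)$, so~\eqref{eq:recursion}
yields
\[
h(W_1)\ge\frac{r\,tL}{1-r}.
\]
Combining the two bounds,
\begin{equation}\label{eq:disjointconv}
\Delta\ \ge\ g_{W_1}(\emptyset)\ \ge\ DL+h(W_1)\ \ge\ DL\,\frac{1-\gamma}{1-r}.
\end{equation}
This is the upper bound in~\eqref{eq:disjoint}.

\subsection{Lower Bounding the Shared-Randomness Ratio}\label{sec:key}

Let $Q$ be a realization for $W$, and choose $U\subseteq\overline W$ with
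$|U|=t$. By~\eqref{eq:secure}, and since the answers are functions of
$(\bX,\bS)$,
\begin{equation}\label{eq:keybound}
H(\bA(Q))=H(\bA(Q)\mid\bX_U)\le(K-t)L+M .
\end{equation}
For a masked pair, \eqref{eq:pointwise} and~\eqref{eq:keybound} give
\[
\frac ML\ge\frac{D}{1-r}-K+t=\frac{DT}{N-T}-(K-D-t).
\]
This proves Theorem~\ref{thm:resources}(a), also under the hypotheses of
Theorem~\ref{thm:privacy}. For disjoint demands, average~\eqref{eq:keybound}
over $Q\sim\bQ^{[W_1]}$ and use the bound on $g_{W_1}(\emptyset)$
in~\eqref{eq:disjointconv}. This gives $M/L\ge D(1-\gamma)/(1-r)-K+t$, as
stated in Theorem~\ref{thm:disjoint}.

\subsection{Lower Bounding the Subpacketization Level}\label{sec:subp}

Suppose that the rate is $1-r$. Then both inequalities in~\eqref{eq:pointwise}
are equalities for every masked pair $(W,Q)$ in the average that defines
$\Delta$ in Section~\ref{sec:rate}. Every query that a server can receive
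appears in one of these pairs. Fix such a pair, and drop $Q$ from the notation.

The first equality says that $\bA_1,\dots,\bA_N$ are independent. The average
of $H(\bA_B)$ over all coalitions is therefore $rH(\bA)$, which equals
$H(\bA)-DL$ by the second equality. By~\eqref{eq:coalition}, no term exceeds
this average, so all terms are equal to it. Writing $B^c=[1:N]\setminus B$, we
conclude that $H(\bA_{B^c})=DL$ for every coalition $B$.

Now condition on any value of $\bA_B$. The distribution of $\bA_{B^c}$ is
unchanged, by independence. The vector $\bX_W$ remains uniform, because the
pair is masked, and it becomes a function of $\bA_{B^c}$, by correctness. Both
have entropy $DL$, so this function is one-to-one on the support of
$\bA_{B^c}$. Hence $\bA_{B^c}$ is uniform on $q^{DL}$ values.

Since the components of $\bA_{B^c}$ are independent, each $\bA_n$ is uniform on
some number $\sigma_n$ of values, and
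\[
\prod_{n\notin B}\sigma_n=q^{DL}\quad\text{for every coalition }B .
\]
Because $1\le T\le N-1$, any two servers can be exchanged between some
coalition and its complement. So all $\sigma_n$ are equal to $q^{DL/(N-T)}$. If
the scheme is linear or $q$ is prime, then $\sigma_n$ is an integer power of
$q$. In that case $N-T$ divides $DL$, that is, $L^*$ divides $L$. This proves
Theorem~\ref{thm:resources}(b), also under the hypotheses of
Theorem~\ref{thm:privacy}.

\section{Achievability Proofs}

We first recall two known protocols and prove a general lemma that removes
shared randomness. We then give the schemes. We call two random variables
\emph{equivalent} if each is a function of the other.

Twice we use the following standard fact: finitely many nonzero polynomials
over a finite field have a common non-root over every sufficiently large
extension. In both uses, the queries stay in the small field while a fixed
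public matrix is chosen over the large one. This device is borrowed from
universal weakly secure network coding~\cite{SK2009}. It makes security hold
for every query realization, and not merely with high probability.

\subsection{Building Blocks}

In the next two lemmas, the query coefficients lie in $\F_q$, while the data
and the keys may lie in any extension of $\F_q$. The first is the standard SPIR
protocol for colluding servers; see~\cite{WS2017}.

\begin{lemma}\label{lem:spir}
Let $q\ge N$, and let all servers hold a vector $x$. Any $k$ entries of $x$,
where $N-T$ divides $k$, can be retrieved by a linear protocol that downloads
$k/(1-r)$ symbols and uses fresh keys. The queries to a coalition have a
distribution that does not depend on which entries are wanted. For each
realization, the answers are equivalent to the wanted entries together with a
uniform vector independent of the messages.
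\end{lemma}

\begin{proof}
By repetition with independent randomness, it suffices to treat $k=N-T$. Let
$e_T,\dots,e_{N-1}$ be the unit vectors of the wanted entries, and let
$\xi_0,\dots,\xi_{T-1}$ be independent uniform vectors over $\F_q$. Put
\[
p(\omega)=\sum_{j<T}\xi_j\omega^j+\sum_{j\ge T}e_j\omega^j ,
\]
and fix distinct $\omega_1,\dots,\omega_N\in\F_q$. Server $n$ receives
$p(\omega_n)$ and returns
$p(\omega_n)^{\mathsf T}x+\sum_{j<T}\bS_j\omega_n^j$, where
$\bS_0,\dots,\bS_{T-1}$ are fresh key symbols. Any $T$ queries are jointly
uniform, since a $T\times T$ Vandermonde matrix is invertible. By
interpolation, the answers are equivalent to the symbols
$\xi_j^{\mathsf T}x+\bS_j$ for $j<T$ and $e_j^{\mathsf T}x$ for $j\ge T$.
\end{proof}

The second is the protocol of Sun and Jafar~\cite{SJ2018}. We recall its
construction because we need to know exactly what the user sees.

\begin{lemma}\label{lem:pir}
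Let all servers hold vectors $y_1,\dots,y_E$ of length $\ell$, where $N^E$
divides $\ell$, and let $q$ be sufficiently large. There is a $T$-private
linear protocol without keys that retrieves any $y_\theta$ by downloading
$\ell(1-r^E)/(1-r)$ symbols. For each realization, the answers are equivalent
to $y_\theta$ together with vectors
\[
z_P=\sum_{k\in P}R_{k,P}\,y_k,\qquad
\emptyset\ne P\subseteq[1:E]\setminus\{\theta\}.
\]
Here $z_P$ has length $\ell_P=\ell(1-r)^{|P|-1}r^{E-|P|}$, and for each $k$ the
rows of all the matrices $R_{k,P}$ are jointly linearly independent.
\end{lemma}

\begin{proof}
Define $\ell_P$ by the same formula for all nonempty $P\subseteq[1:E]$. Each
server returns $\ell_P/N$ sums of type $P$, each made of one coded symbol of
every $y_k$ with $k\in P$. The download is $\sum_P\ell_P=\ell(1-r^E)/(1-r)$.

The user draws independent uniform invertible $\ell\times\ell$ matrices
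$R_1,\dots,R_E$ over $\F_q$. The coded symbols of $y_\theta$ are the
$\sum_{P\ni\theta}\ell_P=\ell$ entries of $R_\theta y_\theta$. For
$k\ne\theta$, the sets $P$ with $k\in P$ and $\theta\notin P$ are given
disjoint groups $R_{k,P}$ of $\ell_P$ rows of $R_k$. This uses $r\ell$ rows.
The vector $R_{k,P}y_k$ is encoded by a systematic MDS code of length
$\ell_P+\ell_{P\cup\{\theta\}}=\ell_P/r$, the same code for all $k\in P$. Its
systematic symbols go into the sums of type $P$, and its parity symbols go into
the sums of type $P\cup\{\theta\}$.

The sums of type $P$ thus form $z_P$, which determines the interference in the
sums of type $P\cup\{\theta\}$. This proves the claimed equivalence. A
coalition sees exactly $\ell_P$ coordinates of each such codeword. So, for
every $k$, including $\theta$, its queries involve $r\ell$ linearly independent
combinations of the rows of $R_k$. These form a uniform full-rank
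$r\ell\times\ell$ matrix, independently over $k$, whatever $\theta$ is.
\end{proof}

\subsection{Reducing the Shared Randomness}

That unrequested messages can replace keys was observed in~\cite{GZT2020} for
$D=T=t=1$. The next lemma does this for any linear scheme. It meets the
bound~\eqref{eq:keybound} whenever the downloaded symbols are independent.

\begin{lemma}\label{lem:keys}
Suppose that a linear scheme is correct, $T$-private, and $t$-secure, and
always downloads at most $d$ symbols. Over every sufficiently large extension
field, there is a linear scheme with the same properties, the same queries, and
the same $L$ that uses only
\[
M'=\big(d-(K-t)L\big)^+
\]
key symbols.
\end{lemma}

\begin{proof}
Let $\bS'$ be a key of length $M'$. The servers run the given scheme with $\bS$
replaced by $\Gamma\bX+\Lambda\bS'$, where $\Gamma$ and $\Lambda$ are fixed
public matrices. The original linear decoder succeeds for every value of the
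key, also over an extension field, so correctness is preserved. The queries do
not change, so privacy is preserved too.

For security, it suffices to consider $|U|=t$. Fix $W$, a realization $Q$ for
$W$, and such a set $U\subseteq\overline W$. Put $J=\overline W\setminus U$,
and write the original answers as
\[
\bA(Q)=F_W\bX_W+F_U\bX_U+F_J\bX_J+G\bS .
\]
Since $\bX_W$ is decodable, $\bA(Q)$ is independent of $\bX_U$ if and only if
$F_U\bX_U+F_J\bX_J+G\bS$ is. Given $\bX_U=x$, the latter vector is uniform on
the coset $F_Ux+\mathcal V$, where $\mathcal V=\col[F_J,G]$. So security is
equivalent to
\begin{equation}\label{eq:criterion}
\col F_U\subseteq\mathcal V .
\end{equation}
It follows that $H(\bA(Q))=DL+\dim\mathcal V$, and therefore
\begin{equation}\label{eq:dim}
\dim\mathcal V\le d-DL\le|J|L+M' .
\end{equation}

In the new scheme, $\bX_U$ has coefficient matrix $F_U+G\Gamma_U$, and
$(\bX_J,\bS')$ has coefficient matrix
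\[
\Phi=[\,F_J+G\Gamma_J,\ G\Lambda\,].
\]
Here $\Gamma_U$ and $\Gamma_J$ are the corresponding column blocks of $\Gamma$.
All columns of both matrices lie in $\mathcal V$, with scalars extended to the
larger field. By criterion~\eqref{eq:criterion}, applied to the new scheme, it
suffices that $\rank\Phi=\dim\mathcal V$.

Some choice of $(\Gamma_J,\Lambda)$ achieves this. Pick
$\dim\mathcal V-\rank G$ columns of $F_J$ that form a basis of $\mathcal V$
modulo $\col G$, and leave them unchanged. By~\eqref{eq:dim}, $\Phi$ has at
least $\rank G$ other columns. Modulo the span of the picked columns, each of
these can be made equal to any prescribed vector of $\col G$. We let $\rank G$
of them run through a basis of $\col G$, and then $\col\Phi=\mathcal V$.

Thus some minor of $\Phi$ of order $\dim\mathcal V$ is a nonzero polynomial in
the entries of $(\Gamma,\Lambda)$. There are finitely many triples $(W,Q,U)$,
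and a common non-root of their polynomials gives the required matrices.
\end{proof}

\subsection{Achievable Scheme for $t\ge\tau$}\label{sec:above}

Take $L=L^*$, so that $N-T$ divides $DL$, and extend the field so that it has
at least $N$ elements. Retrieve the $DL$ demand symbols by
Lemma~\ref{lem:spir}. This scheme is correct, $T$-private, and $t$-secure, and
it downloads $d=DL/(1-r)$ symbols. Lemma~\ref{lem:keys} reduces its key length
to $(d-(K-t)L)^+=\rho^*L$. Together with the converse, this proves that
$C_t=1-r$ for $t\ge\tau$, as well as the first assertion of
Theorem~\ref{thm:resources}(c).

For $T=1$, we give an explicit scheme, which is a multiplicative variant of the
one in~\cite{IH2026}. Let $L=L^*$, $M=\rho^*L$, and $a=DL/(N-1)$, so that
\begin{equation}\label{eq:enough}
(K-D-t)L+M\ge a .
\end{equation}
List the message symbols as $x_1,\dots,x_{KL}$. Choose distinct
$\beta_1,\dots,\beta_{KL+M}\in\F_q$, and put
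$v_j=(1,\beta_j,\dots,\beta_j^{a-1})^{\mathsf T}$. Any $a$ of these vectors are
linearly independent. A query is a vector
$c\in(\F_q\setminus\{0\})^{KL}$, and its answer is
\[
\sum_{j=1}^{KL}c_jx_jv_j+\sum_{m=1}^{M}\bS_mv_{KL+m}\ \in\F_q^a .
\]
Fix $\lambda\in\F_q\setminus\{0,1\}$. The user splits the positions of the $DL$
demand symbols into groups $I_2,\dots,I_N$ of size $a$. Server $1$ receives a
uniform query $c$. Server $n\ge2$ receives $c$ with the entries in $I_n$
multiplied by $\lambda$.

\emph{Correctness.} We have
$\bA_n-\bA_1=(\lambda-1)\sum_{j\in I_n}c_jx_jv_j$, which determines $x_j$ for
all $j\in I_n$.

\emph{Privacy.} Every query is uniform on $(\F_q\setminus\{0\})^{KL}$.

\emph{Security.} The answers are equivalent to $(\bX_W,\bA_1)$. Condition on
$\bX_{W\cup U}$, where $|U|\le t$. By~\eqref{eq:enough}, at least $a$
independent uniform symbols remain in $\bA_1$, and they multiply nonzero
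multiples of distinct vectors $v_j$. So $\bA_1$ is uniform and independent of
$\bX_{W\cup U}$, and hence $(\bX_W,\bA_1)$ is independent of $\bX_U$.

The download is $Na$ symbols, so the rate is $1-1/N$. This completes the proofs
of Theorems~\ref{thm:resources} and~\ref{thm:privacy}.

\subsection{Achievable Scheme for $t<\tau$}\label{sec:below}

Call $Z\subseteq[1:K]$ \emph{stable} if, for every $W\in\cW$, either
$Z\subseteq W$ or $|Z\setminus W|>t$.

\begin{lemma}\label{lem:stable}
We have $t<\tau$ if and only if every demand contains a nonempty stable set.
This can be decided in time polynomial in $K$ and $E$.
\end{lemma}

\begin{proof}
Start from $Z=W$. While some demand $W'$ satisfies
$1\le|Z\setminus W'|\le t$, replace $Z$ by $Z\cap W'$. After at most $D$ steps,
this procedure stops at a stable subset of $W$. If that subset is empty, then
the demands used show that $\tau\le t$. So, if $t<\tau$, the procedure gives a
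nonempty stable set for every $W$.

Conversely, let $t\ge\tau$, let $V_0,\dots,V_m$ attain~\eqref{eq:tau}, and let
$Z\subseteq V_0$ be stable. If $Z\subseteq V_0\cap\dots\cap V_{j-1}$, then
$|Z\setminus V_j|\le t$, and stability forces $Z\subseteq V_j$. By induction,
$Z$ is empty. Running the procedure from each demand therefore decides whether
$t<\tau$.
\end{proof}

Let $t<\tau$, and fix a nonempty stable set $Z_k\subseteq W_k$ for each
$k\in[1:E]$. Put $\ell=(N-T)N^E$ and $L=E\ell$, and extend the field as
required by Lemmas~\ref{lem:spir} and~\ref{lem:pir}. Split each message into
$E$ layers $\bX_i^{(1)},\dots,\bX_i^{(E)}$ of length $\ell$, and define
\[
y_k=\sum_{i\in Z_k}\bX_i^{(k)},\qquad k\in[1:E].
\]
For the demand $W=W_\theta$, fix $i_0\in Z_\theta$. The user retrieves
$y_\theta$ by Lemma~\ref{lem:pir}. With independent randomness, the user
retrieves by Lemma~\ref{lem:spir} the $DL-\ell$ symbols of $\bX_W$ that lie
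outside the layer $\bX_{i_0}^{(\theta)}$.

\emph{Correctness and privacy.} Since $Z_\theta\subseteq W$, the missing layer
is obtained from $y_\theta$ by subtraction. Both parts are $T$-private, and
their queries are independent.

\emph{Security.} For a fixed realization, the answers are a function of
$\bX_W$, of $y_1,\dots,y_E$, and of a vector independent of the messages. Let
$U\subseteq\overline W$ with $|U|\le t$. If $Z_k\subseteq W$, then $y_k$ is a
function of $\bX_W$. Otherwise, stability gives an index
$i_k\in Z_k\setminus(W\cup U)$. The layer $\bX_{i_k}^{(k)}$ occurs in $y_k$ and
in no other sum. Hence the sums with $Z_k\not\subseteq W$ are jointly uniform
given $\bX_{W\cup U}$. It follows that $(\bX_W,y_1,\dots,y_E)$ is independent
of $\bX_U$.

\emph{Rate.} The number of downloaded symbols is
\begin{equation}\label{eq:mix}
d=\frac{\ell(1-r^E)+(DL-\ell)}{1-r}=\frac{DL-\ell r^E}{1-r}.
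\end{equation}
Since $\ell/(DL)=1/(DE)$, this proves~\eqref{eq:gain} and completes the proof
of Theorem~\ref{thm:threshold}.

\subsection{Achievable Scheme for Disjoint Demands}\label{sec:disjoint}

Put
\[
\alpha=\min\{1,\ (1-t/D)\,r^{1-E}\},
\]
so that $\alpha r^E=\gamma$. As $\alpha$ is rational, we can choose $L$ so that
$\ell=\alpha DL$ is a multiple of $N^E$ and $DL-\ell$ is a multiple of $N-T$.
Fix a field for the queries that is large enough for Lemmas~\ref{lem:spir}
and~\ref{lem:pir}. The messages lie in an extension of this field, over which
we will choose public invertible $DL\times DL$ matrices
$\Omega_1,\dots,\Omega_E$.

Let $y_k$ consist of the first $\ell$ entries of $\Omega_k\bX_{W_k}$. For the
demand $W_\theta$, the user retrieves $y_\theta$ by Lemma~\ref{lem:pir}. The
user independently retrieves the other $DL-\ell$ entries of
$\Omega_\theta\bX_{W_\theta}$ by Lemma~\ref{lem:spir}, applied to the
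concatenation of all vectors $\Omega_k\bX_{W_k}$. A part of length zero is
omitted. The scheme is correct and $T$-private. By the computation
in~\eqref{eq:mix}, it downloads $d=DL(1-\gamma)/(1-r)$ symbols.

It remains to choose the matrices $\Omega_k$ so that the scheme is $t$-secure.
Fix $\theta$, a realization, and $U\subseteq\overline{W_\theta}$ with
$|U|\le t$. The answers are equivalent to $\bX_{W_\theta}$, the vector
$z=(z_P)_P$ of Lemma~\ref{lem:pir}, and an independent uniform vector. So it
suffices that $z$ be uniform given $\bX_{W_\theta\cup U}$. Equivalently, the
matrix $\Psi$ of coefficients of $z$ on the messages in $W_k\setminus U$,
$k\ne\theta$, should have full row rank.

Relabel the demands so that $\theta=E$ and the numbers $u_s=|U\cap W_s|$
satisfy $u_1\ge\dots\ge u_{E-1}$. By disjointness, $u_s\le t/s$. Assign the
rows of $z_P$ to the index $\max P$. The number of rows assigned to $s$ is
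\[
\sum_{i=0}^{s-1}\binom{s-1}{i}\ell(1-r)^ir^{E-1-i}=\ell r^{E-s}.
\]
We claim that
\begin{equation}\label{eq:rows}
\ell r^{E-s}\le(D-u_s)L,\qquad s\in[1:E-1].
\end{equation}
Indeed, $\alpha\le1$ and $s(E-s)\ge E-1$, so
\[
(\alpha r^{E-s})^s\le\alpha r^{E-1}\le1-\frac tD\le\Big(1-\frac{t}{sD}\Big)^s,
\]
where the last step is Bernoulli's inequality. Hence
$\alpha r^{E-s}\le1-u_s/D$, which is~\eqref{eq:rows}.

The columns of $\Psi$ that belong to $W_s\setminus U$ form a product
$\widehat R_s\Omega_s'$. Here $\widehat R_s$ equals $R_{s,P}$ in the rows of
$z_P$ with $s\in P$ and is zero elsewhere, and $\Omega'_s$ is an
$\ell\times(D-u_s)L$ submatrix of $\Omega_s$. The nonzero rows of
$\widehat R_s$ are linearly independent. So $\col\widehat R_s$ contains the
unit vector of every row assigned to $s$. By~\eqref{eq:rows}, some choice of
$\Omega_s'$ makes all these unit vectors columns of $\widehat R_s\Omega_s'$.
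Making this choice for every $s$ gives $\Psi$ full row rank.

Thus a maximal minor of $\Psi$ is a nonzero polynomial in the entries of
$\Omega_1,\dots,\Omega_E$. There are finitely many choices of $\theta$, the
realization, and $U$. A common non-root of these polynomials and of the
determinants $\det\Omega_k$ gives a $t$-secure scheme of rate
$(1-r)/(1-\gamma)$. Lemma~\ref{lem:keys} then reduces its shared-randomness
ratio to $(D/C_t-K+t)^+$. This completes the proof of
Theorem~\ref{thm:disjoint}.

\section{An Illustrative Example}

We illustrate the threshold with $N=2$, $T=t=1$, and four one-symbol messages
$a,b,c,d\in\F_3$. The two candidate demands are $\{a,b\}$ and $\{c,d\}$. Here
$\tau=2$, and Theorem~\ref{thm:disjoint} gives $C_1=2/3$ with no shared
randomness.

An optimal scheme is obtained by precoding the two-message scheme
of~\cite{SJ2017}. Put $a_\pm=a\pm b$ and $c_\pm=c\pm d$. The user picks one of
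the two rows of Table~\ref{tab:example} uniformly at random.

\begin{table}[ht]
\centering
\caption{Answers for the demand family $\{\{a,b\},\{c,d\}\}$}
\label{tab:example}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Server 1 & Server 2, demand $\{a,b\}$ & Server 2, demand $\{c,d\}$\\
\hline\hline
$a_+,\ c_-$ & $a_-+c_-$ & $a_++c_+$\\
\hline
$a_-,\ c_+$ & $a_++c_+$ & $a_-+c_-$\\
\hline
\end{tabular}
\end{table}

Each server sees one of two equally likely queries, whatever the demand is. The
user recovers two messages from three symbols. Beyond them, the user learns
only the sum or the difference of the other two messages, which is independent
of each one separately. The rate $2/3$ exceeds the value $1/2$ that holds under
full security.

Now add the candidate demand $\{b,c\}$. The sequence $\{a,b\}$, $\{b,c\}$,
$\{c,d\}$ loses one index at each step, so $\tau=1$. By
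Theorem~\ref{thm:threshold}, the capacity falls to $1/2$.

Finally, consider the parameters used in the example of~\cite{IH2026}: the full
family with $N=3$, $K=6$, and $D=4$. Full security requires rate at most $2/3$
and ratio at least $2$. For $t=1$, the capacity is still $2/3$, but $\rho^*=1$.
Over $\F_7$, with $L=1$, the scheme of Section~\ref{sec:above} answers the
query $(c_1,\dots,c_6)$ with
\[
\Big(\sum_{j=1}^6c_j\bX_j+\bS,\ \ \sum_{j=1}^6jc_j\bX_j\Big).
\]
For $W=\{1,2,3,4\}$, Server~2 receives $c_1,c_2$ doubled, and Server~3 receives
$c_3,c_4$ doubled. Besides the demand, the user learns
$c_5\bX_5+c_6\bX_6+\bS$ and $5c_5\bX_5+6c_6\bX_6$. This pair is uniform given
either $\bX_5$ or $\bX_6$.

\section{Open Problems and Future Directions}

The main remaining question is the value of $C_t$ for $t<\tau$ when the demands
overlap. We have shown only that it exceeds $1-T/N$, and we do not claim
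that~\eqref{eq:gain} is tight. A complete answer would include the capacity
without security, and hence that of MPIR, as the case $t=0$.

Our schemes with minimum shared randomness use coefficients outside $\{0,1\}$,
and for $T\ge2$ they rely on a non-explicit choice over a large field. It would
be useful to know the smallest field over which the three optima of
Theorem~\ref{thm:resources} can be met together. The minimum subpacketization
level in Theorem~\ref{thm:disjoint} is also open.

Under individual privacy, we have shown that $t\ge\delta$ rules out any gain,
and that this is sharp for the full family with a uniform prior when $D\mid K$.
The exact threshold for other families and priors remains to be found.

Finally, as in~\cite{IH2026}, we have assumed that the user and the servers
follow the protocol. Partial security against a user who sends malformed
queries is a natural next step.

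\end{document}
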